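# Can Finer Always Be Better? The Exact Cost of Inversion-Free Microscaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reducing the block size of a microscaling format can increase its quantization error. We determine how much accuracy it costs to exclude this *inversion* for every tensor and every block size, among formats that choose a codebook from the block maximum and round to nearest. Such a format is inversion-free exactly when its codebooks are nested. We derive the optimal mean squared error of nested formats, with its exact constant, as the number of element levels grows at fixed block size. The result covers i.i.d. elements from a class of distributions that includes Normal, Laplace, finite-variance Student-t and uniform. Error is taken in the worst case over tensor amplitude, and scale bits are not counted. Excluding inversion multiplies the optimal error by $1.1087\ldots$ for uniform data, and by between $1.04$ and $1.14$ for Normal data at block sizes 2 to 16. We also give an inversion-free 4-bit format with power-of-two scales. Its amplitude-averaged Normal error at block size 16 is below $8.4\cdot10^{-3}$, against $9.0\cdot10^{-3}$ reported for NVFP4. The bounds for Normal data use numerical values of a few one-dimensional integrals.

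## 1 Introduction

Low-precision arithmetic is a principal means of containing the cost of large language models. Microscaling formats make 4-bit elements usable by attaching a scale to each short block of a tensor (Rouhani et al., 2023). Shorter blocks need more storage and are expected to return lower error.

Fasoli et al. (2026) found that this expectation can fail. With FP4 elements and UE4M3 scales, narrow tensors incur more error at block size 8 than at 16. Their remedy, UE5M3, extends the scale range and removes the effect in the models they test, but it carries no guarantee. A full search over scales does guarantee that subdividing a block never raises its total error, at the expense of many trial quantizations (Schaefer & Tabak, 2026).

We ask how far a remedy based on the format alone can go. The encoder computes one maximum per block and rounds once, and finer blocks must never be worse. Our contributions are the following.

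- **A lower bound.** Inversion-free formats must have nested codebooks. For the distributions of Sec. 4.1, we bound the high-resolution error of all such formats, whatever their scales, scale rounding rule or lookup tables (Theorem 2).
- **A matching construction.** One fixed element codebook with geometric scales attains the bound. The asymptotic cost of the guarantee is positive but under a tenth of a bit per element, both for uniform data and for Normal data at block sizes 2 to 16 (Corollary 3).
- **A 4-bit format.** It never inverts, needs no scale mantissa multiplier, and covers 64 octaves with an 8-bit scale (Theorem 4).

## 2 Background

### 2.1 Absmax formats

An *absmax format with $K$ levels* assigns to each $t>0$ a nonempty codebook $C(t)\subset\mathbb R$ of at most $K$ points. If a block has maximum magnitude $t$, each of its elements $x$ is rounded to the nearest point of $C(t)$, with squared error
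$$e(x,t)=\operatorname{dist}(x,C(t))^2 .$$
We take $e$ to be measurable and set $C(0)=\{0\}$. Conventional microscaling is the case $C(t)=b(t)\,Q$, with a scale $b(t)$ and a fixed element codebook $Q$.

### 2.2 Related work

Schaefer & Tabak (2026) remove the observed inversion empirically by forbidding zero scales and trying two scales per block, following Cook et al. (2025). Blumenberg et al. (2025) and Orr et al. (2025) optimize codebooks for absmax scaling, without any constraint across block sizes. Our unconstrained baseline follows their approach. Jang & Tambe (2025) and Cook et al. (2026) use block metadata to select among codebooks.

The closest mathematical results come from other areas. In online checkpointing, a bounded set of points must cover a growing interval, and old points can be deleted but not moved. Bar-On et al. (2017) proved that the optimal asymptotic loss in the *largest* gap is $\ln4$. Our construction borrows the shape of their recursive geometric scheme.

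Li (2020) studied multi-resolution quantizers for a flat source on a long interval. Assuming asymptotic scale invariance, he obtained the sharp squared-error loss $3/(8\ln^32)\approx1.126$. In our problem the source is nonuniform, its range grows with the scale, and no invariance is assumed. Li's constant enters only our upper bounds, and the optimum can lie below it. The main new ingredient is the merging inequality of Appendix A.

## 3 Microscaling without inversion

### 3.1 Error dependency on block size

**Proposition 1.** For an absmax format, the following are equivalent.

1. For every tensor, subdividing blocks never increases the error of any element.
2. For i.i.d. elements from any finitely supported distribution, the mean squared error (MSE) $D_n$ at block size $n$ satisfies $D_n\le D_{2n}$ for all $n$.
3. The format is *nested*: $e(x,t)\le e(x,t')$ whenever $|x|\le t\le t'$.

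*Proof.* Subdivision cannot increase the maximum that an element sees, so 3 implies 1. Taking expectations, 1 implies 2.

Suppose $e(x,t)>e(x,t')$ with $|x|\le t<t'$. Put masses $(1-\epsilon)/2$, $\epsilon/2$ and $1/2$ on $x$, $t$ and $t'$. For small $\epsilon>0$,
$$c=(1-\epsilon)[e(x,t)-e(x,t')]+\epsilon[e(t,t)-e(t,t')]>0 .$$
A block avoids $t'$ with probability $2^{-n}$. Given this event, its maximum is $t$ with probability tending to one. Hence $D_n=\mathbb E\,e(X,t')+2^{-n}(c+o(1))$, and $D_n>D_{2n}$ for large $n$. ∎

We call these formats *inversion-free*.

### 3.2 Existing formats

FP4 with UE5M3 scales is not nested, even far from underflow. The value $4.5$ is exact in a block with maximum $6.75$, whose scale is $9/8$. It is not exact in a block with maximum $6$, whose scale is $1$.

Integer elements with power-of-two scales, rounded up, are nested. Their step exceeds the ideal step by a factor whose square averages $3/(2\ln2)\approx2.16$ over an octave. We show next that most of this loss can be avoided, though not all of it.

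## 4 Theoretical framework

### 4.1 MSE of admissible distributions

Call a density $f$ *admissible* if it is symmetric, nonincreasing on $(0,\infty)$, has finite variance, and $y\mapsto f(e^y)$ is log-concave. The Normal, Laplace, logistic and uniform densities qualify. So does Student-t with more than two degrees of freedom.

Fix a block size $N\ge2$ and let $X_1,\dots,X_N$ be i.i.d. with density $f$. Without a per-tensor scale, a format must serve every amplitude $\sigma$. We therefore measure
$$\mathcal D(C)=\sup_{\sigma>0}\ \sigma^{-2}\,\mathbb E\,e\big(\sigma X_1,\ \sigma\max_i|X_i|\big).$$
Let $\mathcal D_K^{\rm all}$ be the infimum over absmax formats with $K$ levels, and $\mathcal D_K^{\rm nest}$ the infimum over inversion-free ones. Both allow unlimited scale range and precision.

With $M=\max_{i\ge2}|X_i|$, define
$$w(u)=\mathbb E[M^3f(uM)]\quad(|u|\le1),\qquad \rho(s)=e^{-3s}w(e^{-s})\quad(s\ge0).\tag{1}$$
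The weight $w$ describes a non-maximal element at a fraction $u$ of the block maximum. We call $s=\ln(1/|u|)$ its *age*.

The function $w$ is even, positive, and nonincreasing on $(0,1]$. Also $uw(u)\le\int_0^1w\le\mathbb EM^2$, so $\rho(s)=O(e^{-2s})$.

Finally, $\rho$ is log-concave. Indeed, $\ln|X_1|$ has a log-concave density and hence a log-concave distribution function, so $\ln M$ has a log-concave density $p$. Then $\rho(s)=\int e^{3(y-s)}f(e^{y-s})p(y)\,dy$, and marginals of log-concave functions are log-concave (Prékopa, 1973).

### 4.2 Optimal error with and without inversion

A *profile* $\ell(s)>0$ prescribes the relative spacing of levels at age $s$. Its cost adds an error term to a level count:
$$\mathcal J(\ell)=\int_0^\infty\Big(\rho(s)\ell(s)^2+\frac1{\ell(s)}\Big)\,ds .$$
The pointwise minimizer is $\ell=(2\rho)^{-1/3}$, with cost
$$\lambda_0=3\cdot2^{-2/3}I,\qquad I=\int_0^\infty\rho^{1/3}\,ds=\int_0^1w^{1/3}\,du .$$

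A *doubling profile* has the form $\ell(s)=r\,2^{\#\{j:\,s_j\le s\}}$, with $r>0$ and $0\le s_0\le s_1\le\cdots\to\infty$. Let $\lambda$ be the least cost of a doubling profile. Appendix A reduces its computation to a minimization over $r$.

**Theorem 2.** For every admissible $f$ and fixed $N\ge2$, as $K\to\infty$,
$$K^2\mathcal D_K^{\rm all}\to\frac{8}{81}\lambda_0^3,\qquad K^2\mathcal D_K^{\rm nest}\to\frac8{81}\lambda^3 .$$
The second limit is approached by formats with one element codebook and geometric scales. The number of scales per octave needed for a given relative accuracy is bounded independently of $K$.

Full derivations are in Appendices A–C. The idea is to follow a short interval of values while the block maximum grows. A nested format can only delete levels from this interval, and each deletion merges two gaps. The format is free to use unequal gaps and any deletion order. We prove that **for log-concave $\rho$, no schedule does better, to leading order, than starting from equal gaps and repeatedly deleting every second level**.

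### 4.3 The cost of the guarantee

By Theorem 2, excluding inversion multiplies the optimal high-resolution error by $P=(\lambda/\lambda_0)^3$.

**Corollary 3.**

(a) If $\rho$ is nonincreasing, then $P\le3/(8\ln^32)$.

(b) For uniform data and every $N\ge2$,
$$P=3\Big(\frac{\ln 2r}{r}\Big)^3=1.1087\ldots,$$
where $r=1.728\ldots$ is the larger root of $r^3+6=9\ln2r$.

(c) For Normal data and $2\le N\le16$, we have $1.04<P<1.14$.

The proof is in Appendix D. Part (c) uses two numerical values listed in Sec. 7. Since error scales as $K^{-2}$, the cost is $\frac12\log_2P$ bits per element. This is about $0.074$ in case (b) and under $0.095$ in case (c).

## 5 Inversion-free formats

### 5.1 Thinned logarithmic codebooks

The formats attaining Theorem 2 begin with the logarithmic grid $\pm e^{-i\varepsilon}$, $i\ge0$. Beyond age $s_0$ they keep every second level, beyond $s_1$ every fourth, and so on. One scale step shifts the index $i$ by a large power of two. This preserves the thinning pattern, so the codebooks are nested even though the scales are closely spaced. Appendix C gives the details.

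### 5.2 A 4-bit format

At 4 bits, a nested family can be listed directly. Write the block maximum as $2^kt$ with $k\in\mathbb Z$ and $t\in(6.5,13]$. Use $2^k$ times the following levels, together with their negatives and zero.

| Row | Range of $t$ | Positive levels |
|---|---|---|
| 1 | $(6.5,\,7.5]$ | 1, 2, 3, 4, 5, 6, 7 |
| 2 | $(7.5,\,9]$ | 1, 2, 3, 4, 5, 6, 8 |
| 3 | $(9,\,11]$ | 1, 2, 3, 4, 6, 8, 10 |
| 4 | $(11,\,13]$ | 1, 2, 4, 6, 8, 10, 12 |

Like FP4, the format has 15 levels.

**Theorem 4.**

(a) This format is inversion-free. It remains so when clamped to any range of consecutive scale codes.

(b) Without clamping, every absolute error is at most $2/15$ of the block maximum.

(c) Without clamping, for $\mathcal N(0,\sigma^2)$ data at block size 16, the average of $\mathrm{MSE}/\sigma^2$ over an octave of $\ln\sigma$ is below $8.4\cdot10^{-3}$.

*Proof.* Each row arises from the previous one by deleting a level and adding a new top level. This includes the step from row 4 to twice row 1. The switch occurs midway between the old and new top levels, so the new level helps no value that was already in range. Chaining these comparisons gives (a).

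The absolute error is at most $1/2$ in row 1, where $t>6.5$. It is at most $1$ in the other rows, where $t>7.5$. This gives (b). Part (c) is proved in Appendix E, using seven numerical values from Sec. 7. ∎

For comparison, FP4 can err by $1/6$ of the block maximum. The Normal MSE of NVFP4, whose scales have the same precision as UE5M3, is reported as $9.0\cdot10^{-3}$. Trying two scales per block lowers that figure to $7.6\cdot10^{-3}$ (Panferov et al., 2026, Table 1), so our gain is over single-pass FP4.

**Scale format.** Two bits select the row and the remaining bits store $k$. Seven bits cover 32 octaves, which matches the normal range of UE5M3. Eight bits cover 64.

**Arithmetic.** Decoded elements are integers of magnitude at most 12, as FP4 values are after doubling. Scales combine by adding exponents. The row lookup would need new hardware support.

## 6 Conclusions

Inversion can be excluded by the choice of format alone. For admissible distributions we have found the exact high-resolution cost of doing so, and no additional scale range or precision reduces it.

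The lower bound does not cover encoders that search over scales. Nor does it cover formats required to avoid inversion only for selected distributions or for one pair of block sizes. We do not claim that the 4-bit format is optimal, and we have not measured its effect on model accuracy.

## 7 Reproducibility statement

Corollary 3(c) and Theorem 4(c) are the only results that use numerical integration. Let $\phi$ and $\Phi$ be the standard Normal density and distribution function. For $N=16$, the variable $M$ has density $30\phi(m)(2\Phi(m)-1)^{14}$ on $m>0$. Define
$$B(u)=\frac{\mathbb E[M^5\phi(uM)]}{\mathbb E[M^3\phi(uM)]},\qquad H(u)=2\int_0^uw=\mathbb E\big[M^2(2\Phi(uM)-1)\big].$$
To two decimals, $B(0)=6.10$, $B(1)=3.91$, and

| $u$ | 2/13 | 2/11 | 4/11 | 4/9 | 2/3 | 4/5 | 1 |
|---|---|---|---|---|---|---|---|
| $H(u)$ | 1.22 | 1.43 | 2.60 | 3.01 | 3.78 | 4.04 | 4.27 |

These values come from the trapezoid rule with step $1/4$, without interval arithmetic.

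## Appendix A. Optimal deletion schedules

### A.1 Cost of one merge

Put $R(s)=\int_s^\infty\rho$ and $A=R(0)$. Merging gaps $a$ and $b$ raises the sum of cubed gaps by $\delta(a,b)=3ab(a+b)$. Define
$$g(\delta)=\min_{s\ge0}\big(s+\delta R(s)\big),\qquad G(\delta)=A\delta-g(\delta).$$
Then $G$ is nonnegative and nondecreasing. It vanishes exactly on $[0,\delta_0]$, where $1/\delta_0=\sup_{s>0}s^{-1}\int_0^s\rho$.

For $\delta>\delta_0$, a minimizer $s(\delta)$ is positive, so $\rho(s(\delta))=1/\delta<\max\rho$. It lies on the decreasing branch of $\rho$, since a solution on the increasing branch is a strict local maximum. It is therefore unique, and it increases to infinity with $\delta$.

Because $-\ln\rho$ is convex, $s(\delta)$ is concave in $\ln\delta$. Thus $h=ds/d\ln\delta$ is nonnegative and nonincreasing, where we use right derivatives as needed. We have $g'=R(s(\delta))$ and $g''=-h/\delta^2$. Two facts follow on $(\delta_0,\infty)$.

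- **(F1)** The function $k(\delta)=\delta g'(\delta)$ is nonincreasing. It equals $\int_0^\infty\rho(s+y)/\rho(s)\,dy$ at $s=s(\delta)$, and the integrand is nonincreasing in $s$ by log-concavity. In particular, $g(\delta)=O(\ln\delta)$.
- **(F2)** The function $2g'+3\delta g''=2g'-3h/\delta$ is nondecreasing. Its differential is $h\,d\delta/\delta^2-3\,dh/\delta\ge0$.

Set $\gamma(x)=g(6x^3)$ and $z=(\delta_0/6)^{1/3}$. For $x>z$,
$$\gamma'(x)=\frac{3k(6x^3)}{x},\qquad \frac{\gamma''(x)}x=18\,(2g'+3\delta g'')\big|_{\delta=6x^3}.$$
So on $(z,\infty)$ the function $\gamma$ is concave and $\gamma''(x)/x$ is nondecreasing.

### A.2 Doubling profiles

Define
$$U(x)=\sum_{j\ge0}2^{-j-1}\gamma(2^jx),\qquad S(x)=Ax^3+U(x).$$
For large $x$ we have $U(x)=O(\ln x)$, $\gamma'(x)=O(1/x)$ and $\gamma''(x)=O(1/x^2)$. The series may therefore be differentiated twice on $(z,\infty)$. Shifting its index gives
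$$2U(x)=\gamma(x)+U(2x),\qquad S(2x)-2S(x)=G(6x^3).\tag{2}$$

A doubling profile satisfies
$$\frac1{\ell(s)}=\frac1r\sum_{j:\,s_j>s}2^{-j-1},\qquad \ell(s)^2=r^2+\sum_{j:\,s_j\le s}3\cdot4^jr^2 .$$
Hence
$$\mathcal J(\ell)=\frac1r\Big(Ar^3+\sum_j2^{-j-1}\big[s_j+6(2^jr)^3R(s_j)\big]\Big).$$
Minimizing each bracket yields
$$\lambda=\min_{r>0}S(r)/r.\tag{3}$$
By (2), doubling $r$ never decreases $S(r)/r$, and leaves it unchanged when $r\le z$. The minimum is therefore attained at some $r\in(z,2z]$. Fix this $r$. The optimal breakpoints are $s_j=s(6\cdot8^jr^3)=O(j+1)$.

### A.3 The merging inequality

Let $T(x)=0$ for $x\le r$, and $T(x)=S(x)-\lambda x$ for $x\ge r$. By (3), $T$ is continuous and nonnegative.

It is also nondecreasing. By A.1, $S''(x)/x$ is nondecreasing on $(z,\infty)$. If $S''$ were negative somewhere beyond $r$, then $S(x)-\lambda x$ would be strictly concave around its minimum at $r$, which is impossible. So $T$ is convex on $[r,\infty)$, with its minimum at $r$.

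**Lemma 5.** For all $a,b>0$,
$$T(a+b)\ge T(a)+T(b)+G(\delta(a,b)).$$

*Proof.* Assume $a\le b$ and write $\delta=\delta(a,b)$.

*Case 1: $a=b$.* If $2a\ge r$, then (2) and (3) give
$$T(2a)=2(S(a)-\lambda a)+G(6a^3)\ge2T(a)+G(6a^3).$$
If $2a<r$, then $a<z$ and every term vanishes.

*Case 2: $b\le r$.* Here $T(a)=T(b)=0$. With $m=(a+b)/2$, Case 1 gives $T(a+b)\ge G(6m^3)\ge G(\delta)$.

*Case 3: $\delta\le\delta_0$.* Since $6a^3\le\delta$, we have $a\le z$. Thus $T(a)=G(\delta)=0$, and monotonicity of $T$ suffices.

*Case 4: $b>a$, $b>r$ and $\delta>\delta_0$.* Fix $a$ and consider
$$\Psi(b)=T(a+b)-T(b)-G(\delta)=U(a+b)-U(b)+g(\delta)+Aa^3-\lambda a .$$
Its derivative is
$$\Psi'(b)=U'(a+b)-U'(b)+k(\delta)\Big(\frac1b+\frac1{a+b}\Big).$$
Concavity of $U$ and (2) give
$$U'(b)-U'(a+b)\le U'(b)-U'(2b)=\frac{\gamma'(b)}2=\frac{3k(6b^3)}{2b}.$$
Also $k(\delta)\ge k(6b^3)$ by (F1), and $1/b+1/(a+b)\ge3/(2b)$. Hence $\Psi'\ge0$.

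Decrease $b$ until one of Cases 1–3 applies. At that point $\Psi\ge T(a)$, so the same holds at the original $b$. ∎

### A.4 Arbitrary schedules

**Lemma 6.** Place finitely many points inside an interval of length $x\ge r$, and delete point $v$ at a finite age $s_v\ge0$. Let $V(s)$ be the sum of cubed gaps at age $s$, with the endpoints kept throughout. Then
$$\sum_vs_v+\int_0^\infty\rho(s)V(s)\,ds\ \ge\ \lambda x-U(x).$$

*Proof.* Delete the points in order of age, breaking ties arbitrarily. Let $V_0$ be the initial sum of cubes and $\delta_v$ its increase when $v$ is deleted. Then $V_0+\sum_v\delta_v=x^3$. The left side equals
$$AV_0+\sum_v\big(s_v+\delta_vR(s_v)\big)\ \ge\ AV_0+\sum_vg(\delta_v)=Ax^3-\sum_vG(\delta_v).$$
The sum of $T$ over the gaps starts nonnegative and ends at $T(x)$. By Lemma 5, deleting $v$ raises it by at least $G(\delta_v)$. So $\sum_vG(\delta_v)\le T(x)=Ax^3+U(x)-\lambda x$. ∎

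## Appendix B. Lower bounds in Theorem 2

### B.1 Averaging over amplitude

Add zero to every codebook. This preserves nesting, cannot increase error, and changes $K$ by at most one. Now $\tilde e(u,t)=e(ut,t)/t^2$ lies in $[0,1]$ for $|u|\le1$. Put
$$E(t)=\int_{-1}^1\tilde e(u,t)\,w(u)\,du .$$

Discard the event that $X_1$ is the block maximum, and substitute $X_1=uM$. For every $\sigma$,
$$\mathcal D(C)\ge\mathbb E\int_{-1}^1\tilde e(u,\sigma M)\,M^3f(uM)\,du .$$
Average over $\ln\sigma\in[0,L]$. Replacing $\sigma M$ by $\sigma$ changes the average of $\tilde e$ by at most $\min(1,|\ln M|/L)$. Dominated convergence gives
$$\mathcal D(C)\ge\limsup_{L\to\infty}\frac1L\int_0^LE(e^\tau)\,d\tau.\tag{4}$$

### B.2 Unconstrained formats

Zador's theorem (Graf & Luschgy, 2000, Theorem 6.2) states that for integrable $w\ge0$ on $[-1,1]$,
$$K^2\inf_{|Q|\le K}\int\operatorname{dist}(u,Q)^2w(u)\,du\ \to\ \frac1{12}\Big(\int w^{1/3}\Big)^3 .$$
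Here the limit is $\frac23I^3=\frac8{81}\lambda_0^3$. Together with (4), this bounds $\mathcal D_K^{\rm all}$ from below.

For the converse, add $\pm1$ to an optimal $Q$ with $K-2$ points and take $C(t)=tQ$. The block maximum is then exact, and $\mathcal D(C)=\int\operatorname{dist}(u,Q)^2w$. This proves the first limit.

### B.3 Nested formats

Fix $\eta,\theta>0$ and let $L=n\eta$ for an integer $n$. Consider the $2n$ disjoint cells $\pm(be^{-\eta},b)$, with $b=e^{i\eta}$ and $0\le i<n$.

For $t=be^s$ with $s\ge0$, the set of levels inside a cell can only shrink as $s$ grows. Indeed, if $|q|\le t\le t'$ and $q\in C(t')$, then $e(q,t)\le e(q,t')=0$.

Add the endpoints of the cell as free levels, which can only lower the error in it. A gap of length $a$ then contributes $a^3/12$ to $\int e(y,t)\,dy$. We have $E(t)=t^{-3}\int_{-t}^te(y,t)w(y/t)\,dy$, and throughout the cell
$$t^{-3}w(y/t)\ge t^{-3}w(e^{-s})=b^{-3}\rho(s).$$
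Rescale the cell by $\theta/b$, so that its length becomes $x=\theta(1-e^{-\eta})$. Its contribution to $12\theta^3E(t)$ is then at least $\rho(s)V(s)$, with $V$ as in Lemma 6.

Follow the cell until $t=e^L$, and then delete its remaining levels. Later ages add $x^3R(L-i\eta)$ to the integral in Lemma 6. Since $R$ decays exponentially, these additions sum over all cells to $O(x^3/\eta)$, uniformly in $L$.

At most $K$ levels are present at any $t$, so the lifetimes in all cells sum to at most $KL$. For $x\ge r$, Lemma 6 gives
$$KL+12\theta^3\int_0^LE(e^\tau)\,d\tau\ \ge\ 2n\big(\lambda x-U(x)\big)-O(x^3/\eta).$$
Take $\eta=\theta^{-1/2}$, divide by $L$, and let $L\to\infty$. By (4),
$$K+12\theta^3\mathcal D(C)\ge2\lambda\theta-O(\sqrt\theta\ln\theta),$$
uniformly over nested formats. Choosing $\theta=3K/(4\lambda)$ yields $K^2\mathcal D(C)\ge\frac8{81}\lambda^3-o(1)$. ∎

## Appendix C. Construction for Theorem 2

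Take the optimal doubling profile $\ell$ of A.2. Write $\mu=\int1/\ell$ and $d=\int\rho\ell^2$, so that $\mu+d=\lambda$. Fix a small $\eta_0>0$. For $\varepsilon\to0$, choose the integer $J$ with $\eta=2^J\varepsilon\in[\eta_0,2\eta_0)$, and set $s_*=s_J+J$.

Let $\nu(i)$ be the exponent of 2 in $i$, with $\nu(0)=\infty$. The symmetric codebook $Q$ contains zero and these positive levels:

- $e^{-i\varepsilon}$ for $i\ge1$ with $\nu(i)<J$ and $i\varepsilon<s_{\nu(i)}$;
- $e^{-i\varepsilon}$ for $i\ge0$ with $\nu(i)\ge J$ and $i\varepsilon\le s_*$;
- a grid of spacing $\varepsilon\sqrt\eta$ in $(e^{-\eta},1]$, which serves the block maximum.

The scale is the least integer power of $e^\eta$ that is at least the block maximum.

**Nesting.** Replacing an index $i\ge2^J$ by $i-2^J$ preserves $\min(\nu(i),J)$ and lowers the age. Hence $e^\eta Q\cap[-1,1]\subset Q$. Since $\pm1\in Q$, it follows that $\operatorname{dist}(v,Q)\le\operatorname{dist}(v,e^\eta Q)$ for $|v|\le1$. Iterating shows that the format is nested.

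**Number of levels.** For $j<J$, at most $s_j/(2^{j+1}\varepsilon)+1$ retained indices have $\nu(i)=j$. Also $s_*=O(J)=o(1/\varepsilon)$. Therefore
$$|Q|\le\frac2\varepsilon\big(r\mu+\sqrt\eta+o(1)\big).\tag{5}$$

**Error.** The maximal element contributes $O(\eta\varepsilon^2)$ to $\mathcal D$. For a non-maximal element, the scale is $\kappa\sigma M$ with $1\le\kappa<e^\eta$. Substitute $X_1=\kappa Mv$ and use $f(\kappa Mv)\le f(Mv)$. For every $\sigma$, the contribution is at most
$$2e^{3\eta}\int_0^1\operatorname{dist}(v,Q)^2w(v)\,dv .$$

We bound this integral without using the extra top grid. Write $v=e^{-s}$. On compact intervals between breakpoints, the spacing is $(1+o(1))\,v\varepsilon\ell(s)/r$. The squared distance averages one twelfth of the squared spacing, giving $\frac{\varepsilon^2}{12r^2}\int\rho\ell^2$ over such an interval, to leading order.

The remaining ages are controlled by two bounds.

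- For $s\le s_*-\eta$, we have $\operatorname{dist}(v,Q)\le v\varepsilon\,\ell(s+2\eta_0)/r$. The resulting majorant $\rho(s)\ell(s+2\eta_0)^2$ is integrable, because $\rho(s)\le e^{6\eta_0}\rho(s+2\eta_0)$.
- For $s>s_*-\eta$, we have $\operatorname{dist}(v,Q)\le v\le e^{\eta-J}=o(\varepsilon)$.

Consequently
$$\mathcal D\le\varepsilon^2\Big(\frac{d}{6r^2}+O(\eta_0)+o(1)\Big).\tag{6}$$

Given a large $K$, take $\varepsilon=2(r\mu+2\sqrt{\eta_0})/K$. Then $|Q|\le K$ by (5), and (6) gives
$$\limsup_{K\to\infty}K^2\mathcal D\le\tfrac23\mu^2d+O(\sqrt{\eta_0}).$$
The arithmetic–geometric mean inequality gives $\mu^2d\le4\lambda^3/27$. Letting $\eta_0\to0$ completes the proof of Theorem 2. ∎

## Appendix D. Proof of Corollary 3

**(a)** We use power-of-two rounding with a free offset, an idea from inventory theory (Roundy, 1985). Let $\hat\ell$ be a continuous, nondecreasing, unbounded profile. For $\xi$ uniform on $[0,1]$, set
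$$\ell=(8/3)^{1/3}\,2^{\lfloor\log_2\hat\ell-\xi\rfloor+\xi}.$$
This is a doubling profile, and $\ell/\hat\ell$ is log-uniform over one octave. Direct integration gives $\mathbb E(\ell/\hat\ell)^2=\mathbb E(\hat\ell/\ell)=(3/8)^{1/3}/\ln2$. Therefore
$$\lambda^3\le\frac3{8\ln^32}\,\mathcal J(\hat\ell)^3.\tag{7}$$
If $\rho$ is nonincreasing, take $\hat\ell=(2\rho)^{-1/3}$.

**(b)** For uniform data, $w$ is constant. Multiplying $\rho$ by a constant leaves $P$ unchanged, so take $\rho=e^{-3s}/6$. Then $A=1/18$, $z=1$ and $\lambda_0^3=9/8$. For $x\ge1$, we find $\gamma(x)=\frac13+\ln x$ and $U(x)=\frac13+\ln2x$. By (3),
$$\lambda=\min_{1\le r\le2}\frac{r^3/18+1/3+\ln2r}{r}.$$
The derivative has the sign of $r^3+6-9\ln2r$. This function is convex, positive at both endpoints, and negative at $1.5$. The objective takes equal values at the endpoints, so its minimum is at the larger root. There $\lambda=3\ln(2r)/(2r)$, which gives the stated $P$.

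**(c)** For Normal data, $(\ln\rho)'(s)=u^2B(u)-3$ at $u=e^{-s}$, with $B$ defined as in Sec. 7 for the given $N$. The ratio $B(u)$ is a weighted mean of $M^2$. Raising $u$ multiplies the weight by a decreasing function of $M$, and raising $N$ multiplies it by an increasing one. So for $N\le16$ we have $B(u)\le6.2$ and $B(1)\le4$.

It follows that $(\ln\rho)'\le1$ everywhere, by concavity, and that the maximizer $s_m$ of $\rho$ satisfies $s_m\le\frac12\ln(6.2/3)<0.37$. Put $\rho_m=\rho(s_m)$.

*Upper bound.* Take $\hat\ell(s)=(2\rho(\max(s,s_m)))^{-1/3}$. For $s<s_m$, let $y=(\rho(s)/\rho_m)^{1/3}$, so that $1-y\le(s_m-s)/3$. The integrand of $\mathcal J(\hat\ell)$ exceeds its pointwise minimum by
$$2^{-2/3}\rho_m^{1/3}(y^3+2-3y)\le3\cdot2^{-2/3}\rho_m^{1/3}(1-y)^2 .$$
Monotonicity of $w$ gives $I\ge\rho_m^{1/3}$. Hence $\mathcal J(\hat\ell)/\lambda_0\le1+s_m^3/27<1.002$, and (7) gives $P<1.14$.

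*Lower bound.* For the optimal doubling profile, $\lambda-\lambda_0$ is the integral of the nonnegative function $\rho\ell^2+1/\ell-3\cdot2^{-2/3}\rho^{1/3}$. Restrict it to $s\ge s_m$, and change variables by $\rho(s)=\rho_me^{-3s'}$. Since $(\ln\rho)'\ge-3$, we have $ds\ge ds'$. The transformed profile is still a doubling profile, so part (b) yields
$$\frac{\lambda-\lambda_0}{\lambda_0}\ge\big(1.1087^{1/3}-1\big)\frac{\rho_m^{1/3}}{I}.$$
Now $I\le w(0)^{1/3}$, and Jensen's inequality gives $w(u)\ge w(0)e^{-3.1u^2}$. Taking $u^2=3/6.2$ shows that $\rho_m^{1/3}/I>0.42$. Thus $P>(1+0.034\cdot0.42)^3>1.04$. ∎

## Appendix E. Normal error of the 4-bit format

Let $\langle\cdot\rangle$ denote the average over log-uniform $t\in(6.5,13]$. Let $d(x)$ be the distance from $x$ to the row selected by $t$. Condition on $M$ as in B.1, and note that $H(1)=\frac{15}{16}\mathbb E\max_iX_i^2$ by symmetry. The averaged error is exactly
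$$\frac{H(1)}{15}\Big\langle\frac{d(t)^2}{t^2}\Big\rangle+\Big\langle\frac2{t^3}\int_0^td(x)^2\,w(x/t)\,dx\Big\rangle.\tag{8}$$

**Maximal element.** Elementary integration gives $\langle d(t)^2/t^2\rangle<0.0028$. The first term is thus below $0.80\cdot10^{-3}$.

**Other elements.** Let $\Delta(x)$ be the local step, continued past the top level. It is 1 throughout row 1. In rows 2, 3 and 4 it changes from 1 to 2 at $c=6,4,2$, respectively. Write
$$d^2=\frac{\Delta^2}{12}+\Omega'',\qquad \Omega=\frac{d^4}{12}-\frac{\Delta^2d^2}{24}.$$
The function $\Omega$ is continuously differentiable, with $-\Delta^4/192\le\Omega\le0$ and $|\Omega'|\le\Delta^3/62$.

*Step term.* The term $\Delta^2/12$ contributes $H(1)/(12t^2)$ in row 1, and $[4H(1)-3H(c/t)]/(12t^2)$ in the other rows. Since $H$ is concave, it lies above its chords between the tabulated points. With weight $t^{-2}$ in each row, we obtain the following.

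| Row | $10^3\langle t^{-2}\mathbf 1_{\rm row}\rangle$ | Range of $c/t$ | Mean of $c/t$ | Mean of $H(c/t)$ |
|---|---|---|---|---|
| 1 | 4.249 | – | – | – |
| 2 | 3.918 | $[2/3,\,4/5]$ | 0.7353 | $\ge3.90$ |
| 3 | 2.944 | $[4/11,\,4/9]$ | 0.4054 | $\ge2.80$ |
| 4 | 1.693 | $[2/13,\,2/11]$ | 0.1682 | $\ge1.32$ |

Using $H(1)\le4.275$, the total is below $7.27\cdot10^{-3}$.

*Remainder.* Integrate $\Omega''(x)w(x/t)$ by parts twice. The boundary terms at zero vanish, and $-\Omega(t)w'(1)\le0$. The contribution to (8) is therefore at most
$$\frac{2w(1)}{62}\Big\langle\frac{\Delta(t)^3}{t^3}\Big\rangle+\frac{2\int_0^1(-w'')_+}{192}\Big\langle\frac{\Delta(t)^4}{t^4}\Big\rangle .$$
The two averages are below $0.008$ and $0.00172$. Moreover, $2w(1)\le\max_m2m^3\phi(m)<0.93$. Since $\mathbb EM^4\le15\cdot3$,
$$2\int_0^1(-w'')_+\le2\,\mathbb EM^4\int_0^1(1-y^2)\phi(y)\,dy\le90\,\phi(1)<21.8 .$$
The remainder is thus below $0.32\cdot10^{-3}$.

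The three contributions sum to less than $8.4\cdot10^{-3}$, which proves Theorem 4(c). ∎
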